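# Online Kernel Learning with Arbitrary Pools: Algorithms and Tight Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard mistake bounds for *online multiple kernel learning* grow with the logarithm of the number of kernels. We allow an arbitrary pool, finite or infinite, and measure it by its sequential fat-shattering dimension $d(\varepsilon)$. Suppose the best kernel has regularized hinge loss at most $b$. For every growth rate of $d$, the worst-case optimal number of mistakes is $b+\sum_{j\ge0}d(2^j/b)$, up to constant factors in the value and the scale. For $d(\varepsilon)=\varepsilon^{-p}$ we also determine the additive price of not knowing the kernel. The optimum is $b+\Theta(b^{3p/(p+2)})$ when $p\le1$, and $\Theta(b^p)$ when $p\ge1$. For $p>1$, the same order is attainable against all convex combinations of the pool. Our algorithms are deterministic, but are not computationally efficient in general.

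**Keywords:** Online learning, Mistake bounds, Kernel learning

## 1 Introduction

The Perceptron with a kernel $\kappa$ makes at most $g(\kappa)$ mistakes, where $g(\kappa)$ is the optimal regularized hinge loss on the data. Jin, Hoi and Yang [13] studied what happens when the kernel must itself be learned from a pool $\kappa_1,\dots,\kappa_m$. Their main theorem gives, for any $\beta\in(0,1)$, an algorithm whose number of mistakes satisfies

$$M\le\frac{2\ln(1/\beta)}{1-\beta}\min_i g(\kappa_i)+\frac{2\ln m}{1-\beta}.\tag{1}$$

This bound charges for every kernel, however much the kernels resemble each other, and it is vacuous for infinite pools. Discretization is not a general remedy, since a pool indexed by a direction in Hilbert space may have no finite net.

In this paper we replace $\ln m$ by a dimension of the pool and show that the resulting bounds are optimal. We consider two setups. In the first, the learner competes with the *best kernel*, and we give two approaches. The *single-scale* approach has the optimal order for every growth rate of the dimension. The *multi-scale* approach has coefficient exactly one on $G=\inf_\kappa g(\kappa)$. When the dimension at scale $\varepsilon$ is $O(\varepsilon^{-p})$ with $p<1$, it gives

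$$M\le G+O\big(G^{3p/(p+2)}\big),$$

and we prove a matching lower bound. In the second setup, the learner competes with the *best convex combination* of kernels.

Section 2 discusses earlier work, and Section 3 sets up the problem and two basic tools. Sections 4 and 5 treat the two setups, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Related Work

We draw on both *kernel learning* and *sequential complexity*.

Foster et al. [11] give online guarantees that adapt to the norm of the comparator and pay logarithmically for the index of its kernel. Against convex combinations, group-norm methods [12, 14] pay for the product of the squared norm and $\ln m$. Parameterized families have been studied in batch [2] and online [23]. For general pools, the closest result is the batch bound of Srebro and Ben-David [20], which is additive in the pseudodimension and the squared inverse margin, up to logarithms; see also [22]. It gives no mistake bound on adversarial sequences.

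The sequential fat-shattering dimension is due to Rakhlin, Sridharan and Tewari [18]. Our method of guessing kernel values descends from the experts of [5] and the fractional covers of [1, 6]; see [19] for recent work on sequential covers. Block, Dagan and Rakhlin [6] bound the logarithm of the fractional covering number by $O(\sum_j j\,d(c2^j\varepsilon))$. Lemma 2 avoids the factor $j$. This matters for general growth rates, though not for polynomial ones. Its potential argument is related to those used in realizable regression [3, 9, 10]. We also use Passive-Aggressive steps [8], shrinking [15], exponential aggregation [21], chaining with a quadratic offset [17], and PAC-Bayesian chaining [4].

We know of no earlier matching upper and lower mistake bounds for general pools.

## 3 Online Kernel Learning with Arbitrary Pools

A *pool* is a nonempty set $\mathcal K$ of positive semidefinite kernels on $\mathcal X$ with $\kappa(x,x)\le1$. In each round the learner receives an instance, predicts a label in $\{\pm1\}$, and then sees the true label. We use the following notation.

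- $M$ is the number of mistakes, and $L(f)$ is the sum of $\max(0,1-yf(x))$ over all examples.
- $g(\kappa)=\min_{f\in\mathcal H_\kappa}\{\|f\|^2+2L(f)\}$, where $\mathcal H_\kappa$ is the reproducing kernel Hilbert space of $\kappa$. We put $G=\inf_{\kappa\in\mathcal K}g(\kappa)$.
- Consider a complete binary tree whose internal nodes each carry a pair $z\in\mathcal X^2$ and a threshold $r$. A set $V\subseteq\mathcal K$ *$\varepsilon$-shatters* the tree if, for every path $(\sigma_t)$ of signs, some $\kappa\in V$ satisfies $\sigma_t(\kappa(z_t)-r_t)\ge\varepsilon/2$ along the whole path. The largest depth of such a tree is $d_V(\varepsilon)$. It is at most $\log_2|V|$ and vanishes for $\varepsilon>2$.
- $D_V(\varepsilon)=\sum_{j\ge0}d_V(2^j\varepsilon)$. We omit the subscript when $V=\mathcal K$, and use only scales at which $D$ is finite.

Our first tool guesses the values of an unknown kernel. It relies on a default guess for which a larger error removes more dimension.

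**Lemma 1** *Fix $\varepsilon>0$. For every nonempty $V\subseteq\mathcal K$ and pair $z$, there is $r=r(V,z)\in[-1,1]$ with the following property. For $\sigma=\pm1$ and each integer $j\ge1$, the set*
$$V_{\sigma,j}=\{\kappa\in V:\sigma(\kappa(z)-r)\ge2^j\varepsilon\}$$
*is empty or satisfies $D_{V_{\sigma,j}}(\varepsilon)\le D_V(\varepsilon)-j/2$.*

> **Algorithm 1** Guessing kernel values at scale $\varepsilon$
>
> **Initialization:** $V=\mathcal K$.
>
> For each query, consisting of a pair $z$ and a weight $\omega\in[0,1/2]$:
> 1. With probability $1-\omega$, answer $r(V,z)$ and wait for the next query.
> 2. Otherwise draw a uniform sign $\sigma$, and draw $j\ge1$ with probability $2^{-j}$. Replace $V$ by $V_{\sigma,j}$ if that set is nonempty. Return to step 1.

**Lemma 2** *Fix $\kappa\in\mathcal K$ and a finite sequence of queries $(z_i,\omega_i)$. Let $r_i$ be the answers of Algorithm 1, and let $Z=\varepsilon^{-2}\sum_i\omega_i(\kappa(z_i)-r_i)^2$. Then*
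$$-\ln \mathrm E\,e^{-Z}\le6\sum_i\omega_i+9D(\varepsilon).$$

Our second tool turns random guesses into a deterministic classifier. A *bet* is a randomized rule that reads $x_1,y_1,x_2,\dots$ and emits a real number $u_t$ after $x_t$ and before $y_t$. Its potential on a list $S$ of examples is
$$\Phi(S)=\mathrm E\exp\sum_{t\le|S|}\big(y_tu_t-u_t^2/2\big),$$
where the expectation is over the bet's own randomness.

> **Algorithm 2** Aggregating bets
>
> **Input:** countably many bets with potentials $\Phi_i$, and weights $\pi_i>0$ with $\sum_i\pi_i\le1$.
>
> **Initialization:** $S$ is the empty list.
>
> In each round:
> 1. Receive $x$ and predict a label $\hat y$ that maximizes $\sum_i\pi_i\Phi_i(S,(x,\hat y))$.
> 2. Receive $y$. If $y\ne\hat y$, append $(x,y)$ to $S$.

**Lemma 3** *Algorithm 2 maintains $\Phi_i(S)\le1/\pi_i$ for every $i$.*

*Proof.* Since $\cosh u\le e^{u^2/2}$, the average of the two sums in step 1 is at most $\sum_i\pi_i\Phi_i(S)$. A mistake selects the smaller of the two. Hence this weighted sum, initially at most 1, never increases. ∎

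From now on, $(x_t,y_t)$ denotes the $t$-th misclassified example. Algorithm 2 averages over the randomness of the bets, so this sequence is not random.

## 4 Algorithms for Competing with the Best Kernel

Both approaches run a Passive-Aggressive learner on guessed kernel values. Given its real output $o_t$, define
$$q_t=\max(-1,\min(1,o_t)),\qquad v_t=q_t\big(2-|q_t|/2\big),\qquad\alpha_t=\min(1,1-y_tq_t).\tag{2}$$
The numbers $q_t$ and $v_t$ are available before $y_t$. Also $|v_t|\le2|q_t|$ and $\alpha_t\in[0,1]$.

### 4.1 A Single-Scale Approach

Fix $b\ge1$ and $0<\delta<1/26$. Put $\lambda=\delta/b$ and $\varepsilon=\delta^2/b$, and run Algorithm 1 at scale $\varepsilon$. When $x_t$ arrives, query each pair $(x_s,x_t)$, $s<t$, with weight $\omega_{st}=\delta\lambda(1-\lambda)^{t-s}$. With answers $r_{st}$, the bet is
$$u_t=v_t/4,\qquad\text{where}\quad o_t=\sum_{s<t}(1-\lambda)^{t-s}\alpha_sy_sr_{st}.$$
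Discounting old examples makes the required accuracy independent of the hinge loss.

**Theorem 4** *If Algorithm 2 includes this bet with weight $\pi$, then for every $\kappa\in\mathcal K$ and $f\in\mathcal H_\kappa$ with $\|f\|^2\le b$,*
$$(1-26\delta)M\le\|f\|^2+2L(f)+36D(\delta^2/b)+4\ln(1/\pi).$$

**Remark** The weights allow us to mix over a countable grid of $(b,\delta)$, so neither need be known. They also allow us to mix over subpools. For a finite pool, one can use one bet per kernel, with exact kernel values and $\lambda=0$. The proof then gives $M\le\min_i g(\kappa_i)+4\ln m$, which is (1) with different constants. That special case is a routine combination of [8] and [21].

### 4.2 A Multi-Scale Approach

Theorem 4 charges each guessing error at its absolute value. We can do better by also betting on the errors, since an error that correlates with the label is itself useful for prediction.

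Fix integers $n\ge2$ and $K\ge0$, and scales $\varepsilon_k=2^{-k}\varepsilon_0$ for $0\le k\le K$. Choose nondecreasing numbers $H_k$ with
$$D(\varepsilon_k)+k+1\le H_k\le n^2/2.$$
Run an independent copy of Algorithm 1 at each scale. Copy $k$ receives all pairs $(x_s,x_t)$, $s<t$, with weight $H_k/n^2$, and answers $r^k_{st}$. Put
$$o^k_t=\sum_{s<t}\alpha_sy_sr^k_{st}.$$
At all levels, the quantities in (2) are computed from $o_t=o_t^0$. The bets are
$$u^0_t=\frac{v_t}8,\qquad u^k_t=\frac{\sqrt{H_k}}{n^{3/2}\varepsilon_k}\,(2-|q_t|)\,(o^k_t-o^{k-1}_t)\quad(1\le k\le K),$$
with weights $\pi_k=2^{-k-1}$.

**Theorem 5** *Let*
$$\mathcal E=104H_0+12n^3\varepsilon_0^2+253\,n^{3/2}\sum_{k=1}^K\varepsilon_k\sqrt{H_k}+7n^2\varepsilon_K.$$
*On every sequence with $G+\mathcal E<n$, Algorithm 2 with these bets satisfies $M\le G+\mathcal E$.*

**Remark** Only an upper estimate $n$ is required. One can also mix over $n=2^i$ with weights $1/(i(i+1))$. The proof is unchanged if $\ln(i(i+1))$ is added to the lower limit for each $H_k$.

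### 4.3 Lower Bounds

A *profile* is a nonincreasing function $\varphi:(0,\infty)\to\{0,1,2,\dots\}$ that vanishes above 1. Write $D_\varphi(\varepsilon)=\sum_{j\ge0}\varphi(2^j\varepsilon)$.

For a given pool, consider the best deterministic mistake bound over sequences on which some kernel has $g(\kappa)\le b$. Let $M^*(\varphi,b)$ be the supremum of this bound over all pools with $d\le\varphi$. For a single kernel the worst case is $\lfloor b\rfloor$, by the Perceptron bound and orthonormal instances. Thus $M^*-\lfloor b\rfloor$ is the price of not knowing the kernel.

**Theorem 6** *Let $\varphi$ be a profile and $b\ge8$.*

*(a) $M^*(\varphi,b)\ge\frac12D_\varphi(4/b)$.*

*(b) If an integer $h$ satisfies $1\le h\le b/4$ and $h\le\varphi(3\sqrt h\,b^{-3/2})$, then $M^*(\varphi,b)\ge b+h/12-2$.*

Both constructions use finite pools, depending on $b$, and separable data. Together with the upper bounds they give our main conclusion.

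**Corollary 7** *For every profile and every $b\ge8$,*
$$\max\Big\{\lfloor b\rfloor,\ \tfrac12D_\varphi\Big(\frac4b\Big)\Big\}\le M^*(\varphi,b)\le2b+72D_\varphi\Big(\frac1{2704\,b}\Big).\tag{3}$$
*For $\varphi(\varepsilon)=\lfloor\varepsilon^{-p}\rfloor$, with $p$ fixed and $b\to\infty$,*
$$M^*(\varphi,b)=\begin{cases}b+\Theta\big(b^{3p/(p+2)}\big),&0<p\le1,\\ \Theta(b^p),&p\ge1.\end{cases}\tag{4}$$

*Proof.* Theorem 6(a) and Theorem 4 with $\delta=1/52$ and $\pi=1$ give (3). For the polynomial profile, $D_\varphi(\varepsilon)=\Theta(\varepsilon^{-p})$. This settles $p>1$ and the upper bound at $p=1$.

For $p\le1$ and large $b$, the choice $h=\lfloor b^{3p/(p+2)}/4\rfloor$ is admissible in Theorem 6(b). This gives the lower bound.

For $p<1$, apply Theorem 5 with
$$n=2\lceil b\rceil,\qquad\varepsilon_0=n^{-3/(p+2)},\qquad K=\lceil\log_2(n^2\varepsilon_0)\rceil,\qquad H_k=D_\varphi(\varepsilon_k)+k+1.$$
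Then $n^2\varepsilon_K\le1$, and $H_K=O(n^{2p})\le n^2/2$ for large $b$. The sum over $k$ is $O(\varepsilon_0^{1-p/2})$. The three quantities $\varepsilon_0^{-p}$, $n^3\varepsilon_0^2$ and $n^{3/2}\varepsilon_0^{1-p/2}$ all equal $n^{3p/(p+2)}$. Hence $\mathcal E=O(b^{3p/(p+2)})$, and $G+\mathcal E<n$ for large $b$. ∎

**Remark** The finer levels improve the exponent. With $K=0$, the best choice of $\varepsilon_0$ in Theorem 5 gives an additive term of order $b^{2p/(p+1)}$. At $p=1/2$ this is $b^{2/3}$, whereas the optimum is $b^{3/5}$.

## 5 An Algorithm for Competing with the Best Combination

We now let the comparator use any finite convex combination of kernels in $\mathcal K$. The algorithm is the minimax strategy of [16]. The new ingredient is the bound on its value, which comes from Theorem 4.

For a list $S$ of $n$ examples, put
$$U_n(S)=\sup_{\kappa\in\mathcal K}\Big(\sum_{s,t\le n}y_sy_t\kappa(x_s,x_t)\Big)^{1/2}.$$
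For shorter lists, put $U_n(S)=\sup_x\frac12\sum_{y=\pm1}U_n(S,(x,y))$.

> **Algorithm 3** Competing with combinations
>
> Repeat the following epoch:
> 1. With $M_0$ mistakes made so far, set $n=\lfloor M_0/2\rfloor+1$ and empty the list $S$.
> 2. On each instance $x$, predict a label $\hat y$ maximizing $U_n(S,(x,\hat y))$. Append each misclassified example to $S$. End the epoch when $|S|=n$.

**Theorem 8** *There are absolute constants $C,c>0$ with the following property. For every $b\ge1$, every convex combination $\kappa$ of kernels in $\mathcal K$, and every $f\in\mathcal H_\kappa$ with $\|f\|^2\le b$, Algorithm 3 satisfies*
$$M\le2L(f)+Cb\Big(\ln(2b)+\int_{c/\sqrt b}^2\sqrt{D(c\gamma^2)}\,d\gamma\Big)^2.$$

**Remark** Suppose $d(\varepsilon)=O(\varepsilon^{-p})$. The last term is then $O(b\ln^2(2b))$ for $p\le1$ and $O(b^p)$ for $p>1$. The latter is optimal by (4). For comparison, the finite pools built for Theorem 6(a) have $\ln m=\Theta(b^p)$, so on them the bound $b\ln m$ has order $b^{p+1}$.

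## 6 Conclusions

We extended the mistake bound of [13] to arbitrary pools and found its optimal worst-case form for every dimension profile. For polynomial profiles we also determined the order of the additive price of learning the kernel. Two questions remain open here. One is the factor $\ln^2b$ in Theorem 8 when $p\le1$. The other is which infinite pools admit efficient algorithms with these guarantees.

## Appendix

### Proof of Lemma 1

Let $A(a)$ and $B(a)$ be the values of $D_W(\varepsilon)$ for $W=\{\kappa\in V:\kappa(z)\ge a\}$ and $W=\{\kappa\in V:\kappa(z)\le a\}$, respectively. Use the value $-\infty$ for an empty set. Then $A$ is nonincreasing and $B$ is nondecreasing. Put $r=\sup\{a:A(a)>B(a)\}$, which lies in $[-1,1]$.

Suppose $a'-a=2^{j-1}\varepsilon$, and both $B(a)$ and $A(a')$ are finite. At each of the $j$ scales $\varepsilon,\dots,2^{j-1}\varepsilon$, one of the two corresponding sets has smaller dimension than $V$. Otherwise their trees could be joined under the root $(z,(a+a')/2)$ to give a deeper tree for $V$. Therefore
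$$B(a)+A(a')\le2D_V(\varepsilon)-j.\tag{5}$$

Assume $V_{\sigma,j}$ is nonempty. For $\sigma=1$, take $a=r+2^{j-1}\varepsilon$ and $a'=r+2^j\varepsilon$. Then $-\infty<A(a')\le A(a)\le B(a)$, and (5) gives $A(a')\le D_V(\varepsilon)-j/2$. For $\sigma=-1$, take $a=r-2^j\varepsilon$ and $a'=r-2^{j-1}\varepsilon$. Then $-\infty<B(a)\le B(a')<A(a')$, and (5) gives the same bound for $B(a)$. ∎

### Proof of Lemma 2

Let $\Psi(V)=2^{-12D_V(\varepsilon)}$ if $\kappa\in V$, and $\Psi(V)=0$ otherwise. Consider one query $(z,\omega)$ that starts in state $V$, ends in state $V'$, and receives the answer $\hat r$. We claim that
$$F(V):=\mathrm E\Big[e^{-\omega(\kappa(z)-\hat r)^2/\varepsilon^2}\Psi(V')\Big]\ge(1-\omega)e^{-4\omega}\Psi(V).\tag{6}$$

We may assume $\kappa\in V$, and we use induction on the integer $D_V(\varepsilon)$. Put $\rho=|\kappa(z)-r(V,z)|/\varepsilon$. If $\rho<2$, the event of answering immediately already gives (6). By Lemma 1, this covers the case $D_V(\varepsilon)=0$.

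Otherwise choose $j\ge1$ with $2^j\le\rho<2^{j+1}$, and $\sigma$ with $\kappa\in V_{\sigma,j}$. With probability $\omega2^{-j-1}$, the first move of the algorithm is to draw $(\sigma,j)$. Lemma 1 and the induction hypothesis give
$$F(V)\ge(1-\omega)\Big[e^{-\omega\rho^2}+\omega2^{-j-1}2^{6j}e^{-4\omega}\Big]\Psi(V).$$
Now $2^{5j-1}\ge4^{j+1}\ge\rho^2$ and $e^{-\omega\rho^2}+\omega\rho^2\ge1$. This proves (6).

For $\omega\le1/2$ we have $(1-\omega)e^{-4\omega}\ge e^{-6\omega}$. Apply (6) conditionally to each query and use $\Psi\le1$. This gives $\mathrm E e^{-Z}\ge e^{-6\sum_i\omega_i}2^{-12D(\varepsilon)}$. Finally, $12\ln2<9$. ∎

### Proof of Theorem 4

We first prove an inequality that holds for arbitrary outputs $o_t$ and any $\lambda\in[0,1)$. Fix $\kappa$ and $f\in\mathcal H_\kappa$, and define
$$\theta_1=0,\qquad\theta_{t+1}=(1-\lambda)\big(\theta_t+\alpha_ty_t\kappa(x_t,\cdot)\big),\qquad\Delta_t=\theta_t(x_t)-o_t.$$
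Convexity of the squared norm and $\kappa(x_t,x_t)\le1$ give
$$\|\theta_{t+1}-f\|^2\le\|\theta_t-f\|^2+2\alpha_ty_t\big(o_t+\Delta_t-f(x_t)\big)+\alpha_t^2+\lambda\|f\|^2.$$

We have $\alpha_ty_to_t\le\alpha_ty_tq_t$, because $\alpha_t=0$ whenever $y_to_t>1$. Also, $\alpha_t(1-y_tf(x_t))$ is at most the hinge loss of $f$ on this example. Checking the two signs of $y_tq_t$ shows that
$$2\alpha_t(1-y_tq_t)-\alpha_t^2=1-y_tv_t+q_t^2/2.$$
Summing over the mistakes yields
$$M\le(1+\lambda M)\|f\|^2+2L(f)+\sum_t\big(y_tv_t-q_t^2/2\big)+2\sum_t\alpha_ty_t\Delta_t.\tag{7}$$

Now take the outputs of Section 4.1. Since $\sum_{s<t}(1-\lambda)^{t-s}\le1/\lambda$, the Cauchy–Schwarz inequality gives
$$\Delta_t^2\le\frac1{\delta\lambda^2}\sum_{s<t}\omega_{st}\big(\kappa(x_s,x_t)-r_{st}\big)^2.$$
As $\varepsilon=\delta\lambda$, this implies $\sum_t\Delta_t^2\le\delta Z$, with $Z$ as in Lemma 2.

In (7), use $2|\Delta_t|\le\delta/4+4\Delta_t^2/\delta$ and $\lambda\|f\|^2\le\delta$. Since $u_t=v_t/4$ and $v_t^2\le4q_t^2$, we obtain
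$$4\sum_t\big(y_tu_t-u_t^2/2\big)\ge(1-5\delta/4)M-\|f\|^2-2L(f)-4Z.$$
Divide by 4, exponentiate, and take expectations. The query weights sum to at most $\delta M$, so Lemmas 2 and 3 give
$$4\ln(1/\pi)\ge(1-5\delta/4)M-\|f\|^2-2L(f)-24\delta M-36D(\varepsilon).$$
Rearranging proves the theorem. ∎

### Proof of Theorem 5

Stop the run at its $n$-th mistake, if there is one. We show that the stopped run has $M\le G+\mathcal E$. Since $G+\mathcal E<n$, it then follows that the run was never stopped.

Fix $\kappa\in\mathcal K$. Let $\theta_t=\sum_{s<t}\alpha_sy_s\kappa(x_s,\cdot)$, $\Delta^k_t=\theta_t(x_t)-o^k_t$ and $c_t=2-|q_t|$. From (2), $2\alpha_ty_t=c_ty_t-q_t$. Apply (7) with $\lambda=0$, and use $|q_t\Delta_t^0|\le q_t^2/4+(\Delta_t^0)^2$. Telescoping over the levels gives
$$\begin{aligned}M-g(\kappa)\le{}&\sum_t\big(y_tv_t-q_t^2/4\big)+\sum_t(\Delta^0_t)^2\\&+\sum_{k=1}^K\sum_ty_tc_t(o^k_t-o^{k-1}_t)+\sum_ty_tc_t\Delta^K_t.\end{aligned}\tag{8}$$
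This holds for every outcome of the guesses, so we may average it under any law.

Let $P_k$ be the law of copy $k$, and let $Z_k$ be its variable from Lemma 2. Define $Q_k$ by $dQ_k/dP_k\propto e^{-Z_k}$. Each copy receives at most $n^2/2$ queries, so
$$\mathrm{KL}(Q_k\|P_k)+\mathrm E_{Q_k}Z_k=-\ln\mathrm E_{P_k}e^{-Z_k}\le3H_k+9D(\varepsilon_k)\le12H_k.$$
Both terms on the left are nonnegative. Let $Q$ be the product of the $Q_k$. Whatever the values $\alpha_s\in[0,1]$, Cauchy–Schwarz gives $\sum_t(\Delta^k_t)^2\le n^3\varepsilon_k^2Z_k/H_k$. Hence
$$\mathrm E_Q\sum_t(\Delta^k_t)^2\le12n^3\varepsilon_k^2.\tag{9}$$

The queries do not depend on the guesses, so the true joint law $P$ is the product of the $P_k$. Bet 0 depends only on copy 0. For $k\ge1$, bet $k$ depends only on copies $0$, $k-1$ and $k$. Apply the inequality $\mathrm E_QW\le\mathrm{KL}(Q\|P)+\ln\mathrm E_Pe^W$ to just those copies. By Lemma 3 and $\ln(1/\pi_k)\le H_k$,
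$$\mathrm E_Q\sum_t\big(y_tu^k_t-(u_t^k)^2/2\big)\le\begin{cases}13H_0,&k=0,\\37H_k,&k\ge1.\end{cases}\tag{10}$$

We now bound the $Q$-expectations of the four terms in (8).

1. Since $y_tv_t-q_t^2/4\le8\big(y_tu_t^0-(u_t^0)^2/2\big)$, the first is at most $104H_0$.
2. By (9), the second is at most $12n^3\varepsilon_0^2$.
3. We have $o^k_t-o_t^{k-1}=\Delta_t^{k-1}-\Delta_t^k$ and $c_t\le2$. By (9) and the triangle inequality in $L^2$, $\mathrm E_Q\sum_t(u^k_t)^2\le4\cdot12\cdot9\,H_k=432H_k$. Then (10) gives $\mathrm E_Q\sum_ty_tu^k_t\le253H_k$. So level $k$ contributes at most $253n^{3/2}\varepsilon_k\sqrt{H_k}$.
4. By Cauchy–Schwarz and (9), the last is at most $2\sqrt n\cdot\sqrt{12}\,n^{3/2}\varepsilon_K\le7n^2\varepsilon_K$.

Thus $M\le g(\kappa)+\mathcal E$ for every $\kappa\in\mathcal K$. ∎

### Proof of Theorem 6

In both parts we present instances so that every possible label sequence is fitted exactly by some $f\in\mathcal H_\kappa$ with $\kappa\in\mathcal K$ and $\|f\|^2\le b$. The adversary can then contradict every prediction.

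**(a)** For $j\ge1$, let $\varepsilon_j=4^j/b$ and $k_j=\varphi(\varepsilon_j)-\varphi(\varepsilon_{j+1})$. Keep only the finitely many $j$ with $k_j>0$; these have $\varepsilon_j\le1$. If there are none, the claim is trivial.

Let $\mathbb F_j$ be the field with $2^j$ elements, and let $\mathcal X$ be the disjoint union of the blocks $\mathbb F_j^{k_j}$. A kernel is indexed by a choice of one vector $s_j$ in each block. It is zero across blocks, and within block $j$ it is
$$\kappa_s(x,x')=\varepsilon_j\,I(s_j\cdot x=s_j\cdot x').$$

*Dimension.* In an $\varepsilon$-shattered tree, each node carries a pair from a single block $j$ with $\varepsilon_j\ge\varepsilon$. Its upper branch imposes the equation $s_j\cdot(x-x')=0$, and its lower branch violates it. Follow the upper branches. Each equation is linearly independent of the earlier ones in its block, because the lower branch is also realizable. So block $j$ occurs at most $k_j$ times, and
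$$d(\varepsilon)\le\sum_{j:\,\varepsilon_j\ge\varepsilon}k_j\le\varphi(\varepsilon).$$

*Mistakes.* On block $j$, let $f_s(x)=(-1)^{\mathrm{Tr}(s_j\cdot x)}$, where $\mathrm{Tr}$ is the trace to the two-element field. This function is constant on each of the at most $2^j$ classes of $\kappa_s$ in that block. Hence $\|f_s\|^2\le\sum_j2^j/\varepsilon_j\le b$.

In block $j$, present the points $\xi e_i$, where $e_i$ is a coordinate vector and $\xi$ runs over a basis of $\mathbb F_j$ over the two-element field. The trace form is nondegenerate, so the functions $f_s$ realize all labelings of these points. Their number is
$$\sum_jjk_j=\sum_{j\ge1}\varphi(4^j/b)\ge\tfrac12D_\varphi(4/b).$$

**(b)** Put
$$k=\Big\lfloor\frac b{2h}\Big\rfloor,\quad n=hk,\quad N=\Big\lfloor b-n+\frac h{12}-1\Big\rfloor,\quad a=\frac1{4\sqrt{3k}},\quad\tau=\sqrt{1-\frac{4a^2}N}.$$
Then $k\ge b/(4h)$ and $N\ge b/4\ge h$. The game has $N$ initial rounds, followed by $h$ blocks of $k$ rounds each. Let $i(t)$ be the block containing round $t>N$. Let $S_i$ be the sum of the labels in block $i$, and put $F=\sum_i|S_i|$.

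We use the hedging idea of Cover [7]. Under uniform labels, the Doob decomposition of $F$ gives the identity
$$F=\mathrm EF+\sum_{t>N}\mu(y_{<t})\,y_t,$$
valid for every label sequence. Here $|\mu|\le1$, because changing one label changes $F$ by at most 2. Since $\mathrm ES_i^2=k$ and $\mathrm ES_i^4\le3k^2$, Hölder's inequality gives $\mathrm EF\ge h\sqrt{k/3}$.

The instance in round $t\le N$ is the index $t$. In each later round it is the string $y_{<t}$ of earlier labels. Give every possible instance $x$ its own orthonormal vector $e_x$. For $s\in\{\pm1\}^h$, put $\nu_s(y_{<t})=a\big(s_{i(t)}-\mu(y_{<t})\big)$, so that $|\nu_s|\le2a$. Let $\kappa_s$ be the kernel with feature map
$$\psi_s(t)=e_t,\qquad\psi_s(y_{<t})=\frac{\nu_s(y_{<t})}N\sum_{j\le N}y_je_j+\tau e_{y_{<t}}.$$
All these vectors have norm at most 1.

*Dimension.* As $s$ varies, a kernel value between an initial instance and a later one changes by at most $2a/N$. A value between two later instances changes by at most $8a^2/N\le2a/N$. Values between initial instances do not change. So $d(\varepsilon)=0$ for $\varepsilon>2a/N$. At every scale $d(\varepsilon)\le h$, since there are at most $2^h$ kernels. Finally, $2a/N\le3\sqrt h\,b^{-3/2}$, so the hypothesis on $h$ gives $d\le\varphi$.

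*Mistakes.* Given any label sequence, choose $s$ with $s_iS_i=|S_i|$, and write $\nu_t=\nu_s(y_{<t})$. Then
$$\sum_{t>N}y_t\nu_t=a\,\mathrm EF\ge\frac h{12},\qquad\sum_{t>N}\nu_t^2\le4a^2n=\frac h{12}.$$
It follows that $\sum_{t>N}(y_t-\nu_t)^2\le n-h/12$. The vector
$$w=\sum_{j\le N}y_je_j+\sum_{t>N}\frac{y_t-\nu_t}\tau\,e_{y_{<t}}$$
satisfies $\langle w,\psi_s(x_t)\rangle=y_t$ in every round. Since $\tau^{-2}\le1+1/(11kN)$,
$$\|w\|^2\le N+n-\frac h{12}+\frac h{11N}\le b.$$
The adversary therefore forces $N+n\ge b+h/12-2$ mistakes. ∎

### Proof of Theorem 8

Let $\mathcal F$ be the union of the unit balls of the spaces $\mathcal H_\kappa$, $\kappa\in\mathcal K$. Let $\mathrm{fat}_\gamma(\mathcal F)$ be its sequential fat-shattering dimension, defined as in Section 3 with instances in place of pairs.

On lists of length $n$ we have $U_n(S)=\sup_{f\in\mathcal F}\sum_ty_tf(x_t)$. So $U_n(\emptyset)$ is the unnormalized worst-case sequential Rademacher complexity of $\mathcal F$. Block, Dagan and Rakhlin [6, Sections 3 and 4] bound this complexity for any bounded class. Rescaled to the range $[-1,1]$, their result states that there is an absolute constant $C_0\ge1$ such that, for all $\eta\in(0,1)$,
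$$U_n(\emptyset)\le C_0\Big(\eta n+\sqrt n\int_\eta^2\sqrt{\mathrm{fat}_\gamma(\mathcal F)}\,d\gamma\Big).\tag{11}$$

To bound the integrand, consider the kernels $\frac12(\kappa(x,x')+rr')$ on $\mathcal X\times[-1,1]$. They form a pool whose dimension is at most $d$ at every scale. Take a tree that is $\gamma$-shattered by $\mathcal F$; its thresholds lie in $[-1,1]$. Treat its nodes $(x,r)$ as instances.

Each path is separated with margin 1 by a function $(2/\gamma)(f(x)-r)$ with $f\in\mathcal F$. This function has squared norm at most $16/\gamma^2$ for the corresponding new kernel. An adversary can thus force one mistake per level of the tree. Theorem 4 with $\delta=1/52$ and $\pi=1$ gives
$$\mathrm{fat}_\gamma(\mathcal F)\le32/\gamma^2+72D(c\gamma^2)\tag{12}$$
for an absolute constant $c>0$.

Set $\eta=1/(8C_0\sqrt b)$. Let $J$ be the integral in (11), and put $n_0=64C_0^2bJ^2$. Then $\sqrt b\,U_n(\emptyset)\le n/4$ for all $n\ge n_0$.

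Now let $f$ be the comparator in the theorem. Consider a completed epoch with list $S$ of length $n$, on which $f$ has hinge loss $L'$. A mistake never increases $U_n$, and the quadratic form defining $U_n(S)$ is linear in the kernel. Therefore
$$n-L'\le\sum_{(x,y)\in S}yf(x)\le\sqrt b\,U_n(S)\le\sqrt b\,U_n(\emptyset).$$
So $n\le\frac43L'$ whenever $n\ge n_0$.

The epochs with $n<n_0$ come first. Each starts with $M_0<2n_0$, so together they contain at most $3n_0$ mistakes. The unfinished epoch adds at most half the number of mistakes made before it. Hence
$$M\le\tfrac32\big(\tfrac43L(f)+3n_0\big)=2L(f)+\tfrac92n_0.$$
Bounding $J$ by (12), and decreasing $c$ if necessary, completes the proof. ∎
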